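# A Sharp Trade-off between Pessimistic and Optimistic Robustness on Categorical Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robustness of a classifier with $n$ categorical features can be scored in two ways. The pessimistic score counts the features that an adversary must choose and change. The optimistic score counts the randomly located features that it must be given. We prove that these scores are in conflict. For independent features and any classifier, a typical pessimistic score $r$ on one class and a typical optimistic score $s$ on another satisfy $r(r+s)=O(n)$, provided both classes have constant probability. The classical $\sqrt n$ limit on robustness is the case $s=0$.

We find the sharp constant by proving an asymptotically exact isoperimetric inequality for adversaries that combine chosen and random features. A black-box greedy search attains it, with no smoothness assumption. Up to constants, the trade-off also holds when both adversaries make only polynomially many label queries. For arbitrary dependent data, we bound the product of the scores in terms of relaxation time and total correlation.

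## 1 INTRODUCTION

Evasion attacks on text, network traces and gene sequences work by replacing the values of a few features. Their success depends on whether the attacker can select those features. Anonymous (n.d.) therefore proposed to report two robustness scores: a *pessimistic* one for a knowledgeable adversary, and an *optimistic* one for an oblivious adversary, which finds good values but not good locations. We model the second adversary by giving it random locations.

**Definition 1** *Let $f$ be a classifier on a finite set $\mathcal X=\Omega_1\times\dots\times\Omega_n$, and let $\mathrm{diff}(x,y)=\{i:x_i\ne y_i\}$. For $A\subseteq\mathcal X$ and $W\subseteq[n]$, put*
$$d_W(x,A)=\min_{y\in A}|\mathrm{diff}(x,y)\setminus W|,$$
*with $\min\emptyset=\infty$. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of the input. For $s\in[0,n]$, let $W_s=\{i:U_i\le s/n\}$, a set of expected size $s$. The two scores are*
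$$\mathrm{pess}(x)=d_\emptyset\big(x,\{f\ne f(x)\}\big),\qquad \mathrm{opt}(x)=\min\big\{s:\ d_{W_s}\big(x,\{f\neq f(x)\}\big)=0\big\}.$$

A defender wants both scores to be large. This raises two questions.

- **Q1** Which pairs of scores are attainable, and which properties of the data decide this?
- **Q2** Can efficient attacks enforce this limit on an arbitrary black-box classifier?

Fix a label $k$, an integer $r\ge0$ and $s\in[0,n]$. For a random input $x$, we write
$$\alpha=\Pr[f(x)\ne k,\ \mathrm{pess}(x)>r],\qquad \beta=\Pr[f(x)=k,\ \mathrm{opt}(x)>s].\tag{1}$$
For independent features and constant $\alpha,\beta$, concentration of measure gives $r=O(\sqrt n)$ but says nothing about $s$. Majority vote has $r\asymp\sqrt n$, and a classifier that reads one feature has $s\asymp n$. We show that no classifier achieves both.

**First**, we determine the attainable region for independent features. With $\Phi$ the standard normal distribution function, every classifier satisfies
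$$r(r+s)\le\Big(\tfrac14\big(\Phi^{-1}(\alpha)+\Phi^{-1}(\beta)\big)^2+o(1)\Big)\,n\qquad(r\to\infty),\tag{2}$$
uniformly over dimensions and alphabets. The constant is best possible for every ratio $s/r$. For a balanced binary classifier, the median pessimistic score of one class times the median optimistic score of the other is thus at most $(0.4549\ldots+o(1))n$.

**Second**, we make the limit algorithmic. A greedy search attains the isoperimetric bound behind Eq. 2. A separate pair of label-only attacks shows that computational hardness cannot remove the trade-off.

**Third**, we bound $rs$ for every data distribution.

## 2 RELATED WORK

Anonymous (n.d.) assesses the two scores separately, by greedy search under a smoothness condition. That paper defines the optimistic score through the least useful feature sets and computes it by randomized search. Section 4 explains why we use random sets instead.

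The $\sqrt n$ limit comes from isoperimetry in product spaces (Harper, 1966; Talagrand, 1995). It was applied to classifiers by Diochnos et al. (2018) and Dai & Gifford (2021), among others. Mahloujifar & Mahmoody (2019) and Etesami et al. (2020; 2021) turned it into efficient attacks, which are optimal up to constant factors. Our greedy search follows their scheme of fixing features in order by comparing conditional probabilities. Its potential function and its use of random locations are new, and already for $s=0$ it improves their bounds to the sharp constant. Hiding the observed value in a list of samples, and running a transport algorithm backwards, both appear in Beigi et al. (2025).

Random locations alone are the subject of $p$-tampering (Mahloujifar & Mahmoody, 2017), where the guaranteed bias has order $p$. Stronger conclusions are known for low-influence functions of uniform bits (Eldan et al., 2023). Fawzi et al. (2016) compare Euclidean robustness in random and worst-case directions, under a curvature assumption.

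The closest mathematical precedents concern independent bits. Margulis (1974) bounds the product of the edge and vertex boundaries of a set from below, and Eq. 2 can be read as a large-distance counterpart. For *monotone* events, a trade-off of order $n$ follows from the exponential steepness inequality (Grimmett, 2006, §2.5). We know of no earlier version for general classifiers, and none with the sharp constant. Our proofs also adapt the one-coordinate approach to Gaussian isoperimetry of Bobkov (1997), the interpolation of Bobkov et al. (2001), and the sequential coupling of Marton (1986).

## 3 JOINT CHARACTERIZATION AND ASSESSMENT OF THE TWO SCORES

We write $p=s/n$. The two scores are linked through a *mixed* adversary, which may change all of $W_s$ and $r$ further features of its choice.

**Observation 1** *Let $A=\{y:f(y)\neq k,\ \mathrm{pess}(y)>r\}$. Then $\Pr[x\in A]=\alpha$ and $\beta\le\Pr[d_{W_s}(x,A)>r]$.*

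Indeed, suppose that $f(x)=k$ and that some $y\in A$ differs from $x$ in at most $r$ places outside $W_s$. Undoing those changes keeps the label of $y$, because $\mathrm{pess}(y)>r$. The resulting input differs from $x$ only within $W_s$, so $\mathrm{opt}(x)\le s$.

### 3.1 Information-theoretic Limit for Arbitrary Data

For a distribution $\mu$, let $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$. A subscript $i$ means that only $x_i$ is averaged, conditionally on the other features. Let $C_{\rm Var}(\mu)$ and $C_{\rm Ent}(\mu)$ be the least constants in $[1,\infty]$ such that, for all positive $g$,
$$\mathrm{Var}(g)\le C_{\rm Var}\sum_i\mathbb E\,\mathrm{Var}_i(g),\qquad \mathrm{Ent}(g)\le C_{\rm Ent}\sum_i\mathbb E\,\mathrm{Ent}_i(g).$$
Both equal 1 for product distributions (Boucheron et al., 2013). The *total correlation* $\mathrm{TC}(P)$ is the KL divergence of $P$ from the product of its marginals.

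**Theorem 1** *For every input distribution $P$, every classifier and every reference distribution $\mu$,*
$$\alpha\beta\,(r+1)\,s\ \le\ n\cdot\min\Big\{C_{\rm Var}(P),\ \ 2C_{\rm Ent}(\mu)\big(1+2\,\mathrm{KL}(P\|\mu)\big)\Big\}.\tag{3}$$
*In particular, $\alpha\beta(r+1)s\le 2n\,(1+2\,\mathrm{TC}(P))$.*

The proof is in Appendix A. Theorem 1 identifies two properties that the data must both have before $rs\gg n$ is possible.

*The data must mix slowly.* If $C_{\rm Var}(P)>1$, then $nC_{\rm Var}(P)$ is the relaxation time of the chain that repeatedly masks a random feature and resamples it.

*The features must be redundant.* Each nat of total correlation adds only $O(n)$ to the bound on $rs$.

Neither quantity involves the classifier, so no training method or defense can change the limit.

### 3.2 Provably Optimal Assessment via Greedy Search

Let $\mu=\mu_1\times\dots\times\mu_n$, and define
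$$\varepsilon_*=2\sqrt{r(r+s)/n},\qquad T_b(v)=\Phi\big(\Phi^{-1}(v)+\sqrt b\,\big),$$
with $T_b(0)=0$ and $T_b(1)=1$. The following search keeps a credit $b$. It earns $g$ in each round and pays $c$ for each change outside $W_s$.

**Algorithm 1** (Probit greedy search)

**Input:** $x$, $W_s$, a sampler for $\mu$, a membership oracle for $A$, and parameters $r,s,\varepsilon,\eta$. Set
$$b_0=(1-34r^{-1/3})\varepsilon^2,\quad g=\frac{b_0r}{n(r+s)},\quad c=\frac{b_0(2r+s)}{r(r+s)},\quad N=\big\lceil(3ne^{\varepsilon^2}/\eta)^4\big\rceil .$$
If $b_0\le0$, return $x$. Otherwise set $b\leftarrow b_0$ and, for $i=1,\dots,n$:

1. List $x_i$ and $N-1$ fresh samples from $\mu_i$ in random order.
2. For each entry $\omega$, complete $(y_1,\dots,y_{i-1},\omega)$ at random $N^2$ times. Let $\hat v(\omega)$ be the fraction of completions in $A$. Let $\omega^*$ be an entry maximizing $\hat v$.
3. Set $b\leftarrow b+g$.
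4. If $i\in W_s$, set $y_i=\omega^*$. Otherwise, if $b\ge c$ and $T_{b-c}(\hat v(\omega^*))>T_b(\hat v(x_i))$, set $y_i=\omega^*$ and $b\leftarrow b-c$. In all other cases set $y_i=x_i$.

**Output:** $y$.

**Theorem 2** *Let $\mu$ be any product distribution and $A$ any set with $\mu(A)=a\in(0,1)$. Let $1\le r\le n$, $0\le s\le n$, $0<\varepsilon\le\min\{\varepsilon_*,r^{1/6}\}$ and $0<\eta<1$. Algorithm 1 makes at most $nN^3$ queries and changes at most $r$ features outside $W_s$. For $x\sim\mu$,*
$$\Pr[y\in A]\ \ge\ \Phi\big(\Phi^{-1}(a)+\varepsilon\big)-14\,\varepsilon r^{-1/3}-\eta.\tag{4}$$

The proof is in Appendix B, and Theorem 4 gives a matching upper bound. Comparing with $s=0$ gives an exchange rate: against the most robust classifier, *$r$ chosen and $s$ random features are worth $\sqrt{r(r+s)}$ chosen features.*

If $\mu$ generates one class and $A$ is its error region, Eq. 4 bounds the adversarial risk from below in terms of the clean error $a$. Raising the main term to $1-\delta$ needs only $\varepsilon\le\sqrt{2\ln(1/a)}+\sqrt{2\ln(1/\delta)}$. The number of queries is then polynomial in $n/(a\delta\eta)$, whatever the alphabet sizes.

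**Corollary 1** *For every product distribution and every classifier, with $r,s,\varepsilon$ as in Theorem 2,*
$$\beta\le\Phi\big(-\Phi^{-1}(\alpha)-\varepsilon\big)+14\,\varepsilon r^{-1/3}.$$

This follows from Observation 1 and Theorem 2 by letting $\eta\to0$. To obtain Eq. 2, fix $\alpha,\beta>0$ and any $\varepsilon>-\Phi^{-1}(\alpha)-\Phi^{-1}(\beta)$; this threshold is nonnegative because $\alpha+\beta\le1$. The displayed inequality fails for all large $r$, so such $r$ must have $\varepsilon_*<\varepsilon$.

*Certified robustness enables oblivious attacks.* Suppose that a sound deterministic certifier proves radius $r$, with a label other than $k$, on a set $A$ of constant probability. Run Algorithm 1 with the certifier as its oracle, and then undo the changes outside $W_s$. For large $r$, this moves almost all inputs out of class $k$ using only $O(n/r)$ random features.

### 3.3 Label-only Assessment of Both Scores

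Without a certifier, the set in Observation 1 may be hard to recognize. One might hope for a classifier whose adversarial examples exist but cannot be found by either adversary. The next theorem excludes this.

**Theorem 3** *Let $\mu$ be a product of known distributions, each on at most $m$ values. Let $\mu(A)\ge a>0$, $0<s<n$, $r\ge0$ and $0<\eta<1$. There are two algorithms, each making $O(mn^3/(a\eta^2))$ membership queries to $A$, such that $\mathcal O(x,W_s)$ changes only features in $W_s$, $\mathcal K(y)$ changes at most $r$ features, and*
$$\Pr_{x\sim\mu}[\mathcal O(x,W_s)\in A]+\Pr_{y\sim\mu(\cdot|A)}[\mathcal K(y)\notin A]\ \ge\ 1-\eta-a^{-1/2}e^{-0.4\,rs/n}.\tag{5}$$

The proof, in Appendix C, makes the two attacks produce almost the same output distribution. Take $A=\{f\ne k\}$, so that each query asks only for a label. Once $rs$ is a large multiple of $n\ln(2/a)$, a classifier that almost always resists $\mathcal K$ almost always succumbs to $\mathcal O$. Together, Theorems 2 and 3 answer Q2.

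## 4 EXTREMAL CLASSIFIERS

We test the bounds on explicit classifiers. The extremal ones count indicator features. Write $|x|$ for the number of ones in $x$.

**Theorem 4** *Let $1\le r\le n$, $0\le s\le n$ and $z\in\mathbb R$, and put $\zeta=2(\varepsilon_*+\varepsilon_*^2)/r$. Let the features be independent Bernoulli variables with mean $q=r/(2r+s)$. Let $t=nq+z\sqrt{nq(1-q)}$ and $A=\{x:|x|\le t\}$. Then*
$$|\mu(A)-\Phi(z)|\le\zeta,\qquad\Pr[d_{W_s}(x,A)\le r]\le\Phi(z+\varepsilon_*)+\zeta .$$
*For $k=1$, the classifier $f(x)=\mathbf 1\{|x|>t+r\}$ has $\alpha\ge\Phi(z)-\zeta$ and $\beta\ge\Phi(-z-\varepsilon_*)-\zeta$.*

The proof is in Appendix D. Thus Eq. 2 is sharp, and even an attack with unlimited computation cannot guarantee a better main term than Eq. 4.

**The dependence on redundancy is tight.** Let each of $\ell$ features, with $\ell$ odd, agree independently with a hidden fair bit with probability $\frac12+\gamma$, where $10/\sqrt\ell\le\gamma\le\frac12$. Let the other features be fair coins. Convexity of KL divergence gives $\mathrm{TC}\le4\gamma^2\ell$. Classify by the majority of the $\ell$ features, and take $r=\lfloor\gamma\ell/2\rfloor$ and $s=\gamma n/4$. Chebyshev's and Markov's inequalities give $\alpha\ge0.49$ and $\beta\ge0.24$. Since $(r+1)s\ge n\gamma^2\ell/8$, the last bound of Theorem 1 is attained up to a constant.

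**The two scores must refer to different classes.** On uniform bits, let class 0 consist of the inputs with $x_1=0$ and $|x|<n/2$. With constant probability, an input lies in class 1 and has both $\mathrm{pess}\ge\sqrt n$ and $\mathrm{opt}\ge n/2$. The price is that $\mathrm{pess}=1$ throughout class 0.

**Least useful locations obey no such law.** Take the majority of half the features. An adversary that is handed the irrelevant features first needs at least $n/2$ of them, while the pessimistic score has order $\sqrt n$.

## 5 CONCLUSION

Pessimistic and optimistic robustness share one budget, which is set by the data. For independent features we have found this budget with its sharp constant, and a black-box greedy search attains the underlying isoperimetric bound.

Our guarantees are optimal in the worst case over classifiers and product distributions. They do not approximate the best attack on each individual input. We have not optimized the error terms or the query counts, and the sharp constant for dependent features remains open.

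## REFERENCES

Anonymous. Towards understanding the robustness against evasion attack on categorical inputs. Double-blind submission, n.d.

S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. In *ISAAC*, 2025.

S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

Z. Dai and D. Gifford. Image classifiers can not be made robust to small perturbations. arXiv:2112.04033, 2021.

D. Diochnos, S. Mahloujifar, and M. Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. In *NeurIPS*, 2018.

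R. Eldan, A. Wigderson, and P. Wu. An optimal "it ain't over till it's over" theorem. In *STOC*, 2023.

O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

O. Etesami, J. Gao, S. Mahloujifar, and M. Mahmoody. Polynomial-time targeted attacks on coin tossing for any number of corruptions. In *TCC*, 2021.

A. Fawzi, S.-M. Moosavi-Dezfooli, and P. Frossard. Robustness of classifiers: From adversarial to random noise. In *NIPS*, 2016.

G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

L. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, 1966.

S. Mahloujifar and M. Mahmoody. Blockwise p-tampering attacks on cryptographic primitives, extractors, and learners. In *TCC*, 2017.

S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? In *ALT*, 2019.

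G. Margulis. Probabilistic characteristics of graphs with large connectivity. *Probl. Peredachi Inf.*, 1974.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## A PROOF FOR THEOREM 1

We may assume that $\alpha,\beta,s>0$ and that the bound under consideration is finite. Take $A$ from Observation 1 and write $d_W=d_W(\cdot,A)$.

Let $W(t)=\{i:U_i\le1-e^{-t}\}$. Since $W(p)\subseteq W_s$, Observation 1 gives
$$\beta(r+1)\le\mathbb E\,d_{W(p)}(x),\qquad x\sim P.\tag{6}$$
Each feature joins $W(t)$ at rate 1. Hence, for any set function $H$,
$$\frac{d}{dt}\mathbb EH(W(t))=\sum_i\mathbb E\big[H(W(t)\cup\{i\})-H(W(t))\big].\tag{7}$$
The function $d_{W\cup\{i\}}$ does not depend on $x_i$, and $I_i:=d_W-d_{W\cup\{i\}}$ takes values in $\{0,1\}$.

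**The variance bound.** Fix $W$ and let $x\sim P$. By the last two facts, $\mathrm{Var}_i(d_W)\le\mathbb E_iI_i$. Since $d_W$ vanishes on $A$, we also have $\mathrm{Var}(d_W)\ge\alpha(\mathbb E_xd_W)^2$.

Let $R(t)=\mathbb E\,d_{W(t)}(x)$. Eq. 7 and Jensen's inequality give
$$-R'(t)=\mathbb E\sum_iI_i\ \ge\ \frac{\alpha R(t)^2}{C_{\rm Var}(P)}.$$
By Eq. 6, $R>0$ on $[0,p]$. Thus $(1/R)'\ge\alpha/C_{\rm Var}(P)$ there, and $R(p)\le C_{\rm Var}(P)/(\alpha p)$. With Eq. 6, this proves the first bound.

**The entropy bound.** Write $C=C_{\rm Ent}(\mu)$ and $D=\mathrm{KL}(P\|\mu)$. Define
$$Z_W=\mathbb E_\mu e^{\lambda d_W},\qquad F(t,\lambda)=\lambda^{-1}\,\mathbb E\ln Z_{W(t)},\qquad j_i=\mathbb E_\mu[e^{\lambda d_W}I_i]/Z_W\in[0,1].$$
The function $F$ extends smoothly to $\lambda=0$. Put $J=\mathbb E\sum_ij_i$ with $W=W(t)$, and let $0<|\lambda|\le\frac12$.

If $g_0>0$ does not depend on $x_i$, then $\mathrm{Ent}_i(g)\le\mathbb E_i[g\ln(g/g_0)-g+g_0]$. Take $g=e^{\lambda d_W}$ and $g_0=e^{\lambda d_{W\cup\{i\}}}$. This gives
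$$\partial_\lambda F=\mathbb E\,\frac{\mathrm{Ent}(e^{\lambda d_W})}{\lambda^2Z_W}\le C\,\frac{\lambda-1+e^{-\lambda}}{\lambda^2}\,J\le\tfrac35CJ.$$

By Eq. 7,
$$\partial_tF=\mathbb E\sum_i\lambda^{-1}\ln\big(1-(1-e^{-\lambda})j_i\big).$$
For $\lambda>0$, each summand is at most $-j_i(1-e^{-\lambda})/\lambda\le-\frac34j_i$. For $\lambda<0$, it is at most $-j_i$, by concavity of the logarithm. Hence $\partial_tF\le-\frac34J$.

Set $\lambda_0=p/(2C)\le\frac12$. The two estimates show that $F(t,-\lambda_0+t/C)$ is non-increasing on $[0,p]$. Therefore
$$F(p,\lambda_0)\le F(0,-\lambda_0)\le\lambda_0^{-1}\ln(1/\mu(A)).$$

The variational inequality $\mathbb E_Ph\le D+\ln\mathbb E_\mu e^h$ gives $R(p)\le F(p,\lambda_0)+D/\lambda_0$. Data processing applied to $\mathbf 1_A$ gives $D\ge\alpha\ln(1/\mu(A))-\ln2$. Together,
$$R(p)\le\frac{2C}{p}\Big(D+\frac{D+\ln2}{\alpha}\Big)\le\frac{2C(1+2D)}{\alpha p}.$$
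Eq. 6 now gives the second bound. For the last claim, let $\mu$ be the product of the marginals of $P$. ∎

## B PROOF FOR THEOREM 2

Let $\varphi=\Phi'$, so that $\varphi\le0.4$. If $b_0\le0$, then $r^{1/3}\le34$. In that case returning $x$ satisfies Eq. 4, because $\Phi(\Phi^{-1}(a)+\varepsilon)-a\le0.4\varepsilon$. Assume from now on that $r>34^3$.

Put $\rho=r/n$ and $u=2\rho+p$. The parameters satisfy
$$b_0+ng=cr\le2\varepsilon^2,\qquad \frac gc=\frac{\rho^2}{u}\le1,\qquad\frac c{4u}=\frac{b_0}{\varepsilon_*^2}\le1-34r^{-1/3}.\tag{8}$$
The credit never becomes negative. By the first identity, there are at most $r$ payments.

We have $T_b'(v)=\exp(-\sqrt b\,\Phi^{-1}(v)-b/2)$. So $T_b$ is increasing and concave, and $\int_0^1(T_b')^2=e^b$. By Cauchy–Schwarz,
$$|T_b(v)-T_b(v')|\le e^{\varepsilon^2}\sqrt{|v-v'|}\qquad(0\le b\le2\varepsilon^2).\tag{9}$$

The following lemma says that one round does not decrease the expected potential $T_b(v)$.

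**Lemma 1** *Let $v$ be a finitely supported random variable in $[0,1]$, with maximum $v^*$ and mean $\bar v=\Phi(z)$, where $z\in\mathbb R$. Let $b'=b+g$ and $b''=b'-c>0$. Put $\delta=\sqrt{b'}-\sqrt{b''}$ and $\kappa=\delta(|z|+\sqrt{b'}+\delta)$. If $c/(4u)\le e^{-4\kappa}b''/b'$, then*
$$p\,T_{b'}(v^*)+(1-p)\,\mathbb E\max\{T_{b'}(v),T_{b''}(v^*)\}\ \ge\ T_b(\bar v).\tag{10}$$

*Proof.* Let $L$ be the left side and $z^*=\Phi^{-1}(v^*)$. If $z^*\ge z+\delta$, including the case $z^*=\infty$, then $L\ge T_{b''}(v^*)\ge T_{b'}(\bar v)\ge T_b(\bar v)$. If $z^*=z$, then $v$ is constant and the claim is clear. So assume $z^*-\delta<z<z^*$.

*Step 1: reduction to two values.* Put
$$v_-=\Phi(z^*-\delta),\qquad q=\frac{v^*-\bar v}{v^*-v_-},\qquad H=T_{b'}(v^*)-T_{b'}(v_-).$$
Since $T_{b''}(v^*)=T_{b'}(v_-)$, the maximum in Eq. 10 equals $T_{b'}(\max\{v,v_-\})$. On $[v_-,v^*]$, the function $T_{b'}$ lies above its chord, which is an increasing affine function. Hence
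$$L\ge T_{b'}(v^*)-(1-p)qH.$$

For $0\le\sigma\le\sqrt{b'}$, consider the probability distribution on $[z^*-\delta,z^*]$ with density proportional to $\varphi(t+\sigma)$. Let $q(\sigma)$ be its mass on $[z,z^*]$. Then $q(0)=q$ and $T_{b'}(v^*)-T_{b'}(\bar v)=q(\sqrt{b'})H$. With $G=T_{b'}(\bar v)-T_b(\bar v)$, it therefore suffices to show that
$$q-q(\sqrt{b'})\le pq+G/H.\tag{11}$$
Put $\gamma=e^{-2\kappa}\sqrt{b''/b'}\le1$. The hypothesis reads $c/4\le u\gamma^2$.

*Step 2: the left side of Eq. 11.* The density is proportional to $\varphi(t)e^{-\sigma t}$, so
$$-q'(\sigma)=q(\sigma)(1-q(\sigma))\big(\mathbb E_\sigma[t\mid t\ge z]-\mathbb E_\sigma[t\mid t<z]\big).$$
This density varies by a factor of at most $e^\kappa$ on its support. Each conditional mean is thus within $e^\kappa/2$ times the length of its subinterval from $z$. Their difference is at most $e^\kappa\delta/2$.

Also $q(\sigma)\le q$ and $1-q(\sigma)\le e^{\sigma\delta}(1-q)\le e^\kappa(1-q)$. Integrating, and using $\delta\le c/(2\sqrt{b''})$, we get
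$$q-q(\sqrt{b'})\le\tfrac12\sqrt{b'}\,\delta e^{2\kappa}q(1-q)\le\frac c{4\gamma}q(1-q)\le\gamma\,uq(1-q).$$

*Step 3: the right side of Eq. 11.* The quantity $H$ is the integral of $\varphi$ over an interval of length $\delta$. The quantity $G$ is its integral over an interval of length $\sqrt{b'}-\sqrt b$, which lies between $g/(2\sqrt{b'})$ and $\delta$.

Both intervals contain $z+\sqrt{b'}$. On both, $\varphi$ is within a factor $e^{\kappa}$ of its value at that point. Hence
$$G/H\ge\gamma g/c=\gamma\rho^2/u.$$

Finally, since $u=2\rho+p$,
$$pq+\rho^2/u-uq(1-q)=(uq-\rho)^2/u\ge0.$$
Thus $\gamma uq(1-q)\le pq+\gamma\rho^2/u$, which proves Eq. 11. ∎

**Where the lemma applies.** Call a state $(b,\bar v)$ at the start of a round *regular* if
$$b\ge\varepsilon^2r^{-2/3}\qquad\text{and}\qquad|\Phi^{-1}(\bar v)|\le\sqrt2\,\varepsilon+\sqrt{\ln r}.$$
In a regular state, Eq. 8 gives $b''/b'\ge1-2r^{-1/3}$ and $\delta\le c/\sqrt{b'}\le2\varepsilon r^{-2/3}\le1$. Since $\varepsilon\le r^{1/6}$ and $1+\sqrt{\ln r}\le r^{1/6}$,
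$$\kappa\le2\varepsilon r^{-2/3}\big(2\sqrt2\,\varepsilon+\sqrt{\ln r}+1\big)\le8r^{-1/3}.$$
Hence $e^{-4\kappa}b''/b'\ge1-34r^{-1/3}$, and Lemma 1 applies by Eq. 8.

In a state that is not regular,
$$T_b(\bar v)-\bar v\le\max\big\{0.4\,\varepsilon r^{-1/3},\ \sqrt2\,\varepsilon\,\varphi(\sqrt{\ln r})\big\}=0.4\,\varepsilon r^{-1/3}.\tag{12}$$

**Summing over rounds.** Let $B_i$ be the credit at the start of round $i$. Let $V_i$ be the average of the $N$ estimates in that round, and let $\hat v_i$ be the estimate of the selected entry. Let $B_{n+1}$ be the final credit and $V_{n+1}=\mathbf 1_A(y)$.

Let $a_i$ be the probability that a random completion of $y_1,\dots,y_i$ lies in $A$, so that $a_0=a$. Each of the $N$ estimates has variance at most $1/(4N^2)$. Bounding the largest squared error by the sum of all of them gives $\mathbb E|\hat v_i-a_i|\le1/(2\sqrt N)$.

For $i<n$, given the first $i$ rounds, $V_{i+1}$ is an average of $N$ independent $[0,1]$-valued variables with mean $a_i$. Also $V_{n+1}=a_n$. Hence
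$$\mathbb E|V_1-a|\le N^{-1/2},\qquad\mathbb E|V_{i+1}-\hat v_i|\le N^{-1/2}.$$
Put $\xi=e^{\varepsilon^2}N^{-1/4}\le\eta/(3n)$. These errors are at most $\xi$. By Eq. 9, they remain at most $\xi$ after applying $T_b$ to both terms, even for a random credit $b$.

Let $\mathcal F_i$ record the first $i-1$ rounds, together with the $i$-th list and its estimates. Given $\mathcal F_i$, the position of $x_i$ in the list is uniform, and independently $i\in W_s$ with probability $p$.

Let $\tau$ be the first $i\le n$ for which $(B_i,V_i)$ is not regular, or $n+1$ if there is none. This is a stopping time. Lemma 1 gives
$$\mathbb E[T_{B_{i+1}}(\hat v_i)\mid\mathcal F_i]\ge T_{B_i}(V_i)\qquad\text{on }\{i<\tau\}.$$
In every round, the selected estimate is at least that of $x_i$, so $\mathbb E[\hat v_i\mid\mathcal F_i]\ge V_i$.

Sum the first inequality over $i<\tau$ and the second over $i\ge\tau$. This yields
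$$\mathbb ET_{B_\tau}(V_\tau)\ge T_{b_0}(a)-(n+1)\xi,\qquad\Pr[y\in A]\ge\mathbb EV_\tau-n\xi.$$
Eq. 12 holds at time $\tau$. This includes $\tau=n+1$, where $V_\tau\in\{0,1\}$. Therefore
$$\Pr[y\in A]\ge T_{b_0}(a)-0.4\,\varepsilon r^{-1/3}-\eta.$$
Finally, $\varepsilon-\sqrt{b_0}\le34\varepsilon r^{-1/3}$, so $T_{b_0}(a)\ge\Phi(\Phi^{-1}(a)+\varepsilon)-13.6\,\varepsilon r^{-1/3}$. This proves Eq. 4. ∎

## C PROOF FOR THEOREM 3

**One feature.** Let $h$ be a probability density with respect to $\mu_i$. Define a distribution $\Gamma_h$ on triples $(w,\omega,\omega')$ as follows.

1. Draw $w\sim\mathrm{Bernoulli}(p)$ and $\omega\sim\mu_i$ independently.
2. If $w=0$, keep $\omega'=\omega$ with probability $\min\{1,h(\omega)/(1-p)\}$.
3. If $w=1$, or if $\omega$ was not kept, draw $\omega'$ with probability proportional to $\mu_i(\omega')(h(\omega')-1+p)_+$.

Step 3 occurs with probability $\mathbb E_{\mu_i}(h-1+p)_+\geq p$. So $\omega'$ has density $\min\{1-p,h\}+(h-1+p)_+=h$.

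Let $\chi$ indicate that $w=0$ and $\omega'\ne\omega$. Then $\mathbb E\chi=\mathbb E_{\mu_i}(1-p-h)_+$, and $\chi=1$ implies $h(\omega')>1-p$. The identity
$$(1-p)(1-\sqrt h)^2-p(1-p-h)=(\sqrt h-1+p)^2$$
gives $p\,\mathbb E\chi\le2(1-p)(1-\mathbb E_{\mu_i}\sqrt h)$. Hence
$$\mathbb E\big[(1+p/2)^\chi\,h(\omega')^{-1/2}\big]\le\mathbb E_{\mu_i}\sqrt h+\frac{p\,\mathbb E\chi}{2\sqrt{1-p}}\le1.\tag{13}$$

**All features.** Let $v(y_{\le i})$ be the probability that a random completion of $y_{\le i}$ lies in $A$. Put $h_i(\omega)=v(y_{<i},\omega)/v(y_{<i})$. For $i=1,\dots,n$, draw $(\mathbf 1_{i\in W},x_i,y_i)\sim\Gamma_{h_i}$, and call the joint distribution $\pi$.

Under $\pi$, we have $x\sim\mu$, the set $W$ is independent of $x$ and distributed as $W_s$, and $y\sim\nu:=\mu(\cdot|A)$.

Let $M=|\mathrm{diff}(x,y)\setminus W|$. Since $\prod_ih_i(y_i)=1/\mu(A)$, iterating Eq. 13 gives $\mathbb E(1+p/2)^M\le a^{-1/2}$. As $\ln(1+p/2)\ge0.4p$,
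$$\pi(M>r)\le a^{-1/2}e^{-0.4pr}.\tag{14}$$

**Estimating the densities.** Draw a seed of $N=\lceil16n^2/(a\eta^2)\rceil$ samples from $\mu$. Define $\hat v$ by using their suffixes as completions. Let $\hat h_i$ be $\hat v(y_{<i},\cdot)$ normalized to a density, or the constant 1 if its mean is zero. Let $\hat\pi$ be built from the $\hat h_i$ as above. Under $\hat\pi$, the pair $(x,W)$ still has exactly the required distribution.

For nonzero nonnegative measures $Q$ and $Q'$, the total mass norm satisfies
$$\Big\|\frac Q{\|Q\|}-\frac{Q'}{\|Q'\|}\Big\|\le\frac{2\|Q-Q'\|}{\max\{\|Q\|,\|Q'\|\}}.\tag{15}$$

The distribution $\Gamma_h$ is the sum of a diagonal part $\mu_i\min\{1-p,h\}$ and a part $S\otimes Q/\|Q\|$. Here $S$ is the measure on the pairs $(w,\omega)$ that reach step 3, $Q=\mu_i(h-1+p)_+$, and $\|S\|=\|Q\|$.

When $h$ is replaced by $\hat h$, the measure $S$ changes by the same norm as the diagonal part. The changes in the diagonal part and in $Q$ have norms summing to $\mathbb E_{\mu_i}|h-\hat h|$. Eq. 15 therefore gives
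$$\mathrm{TV}(\Gamma_h,\Gamma_{\hat h})\le\mathbb E_{\mu_i}|h-\hat h|.$$

For a fixed prefix, $\mathbb E_{\rm seed}|\hat v-v|\le\sqrt{v/N}$. Eq. 15 and Jensen's inequality then give
$$\mathbb E_{\rm seed}\mathbb E_{\mu_i}|h_i-\hat h_i|\le\frac2{\sqrt{Nv(y_{<i})}}.$$
A zero estimate is covered, since the bound in Eq. 15 is then 2. Also $\mathbb E_\nu\, v(y_{<i})^{-1/2}=\mathbb E_\mu\sqrt{v(y_{<i})}/\mu(A)\le a^{-1/2}$. Coupling the two processes until they first differ yields
$$\mathbb E_{\rm seed}\mathrm{TV}(\pi,\hat\pi)\le2n/\sqrt{Na}\le\eta/2.\tag{16}$$

**The two attacks.** Let $y'$ equal $y$ on $W$ and $x$ elsewhere. Each attack begins by drawing a seed.

- $\mathcal O$ receives $(x,W)$. It generates $y_1,\dots,y_n$ by steps 2 and 3 with the densities $\hat h_i$, and outputs $y'$.
- $\mathcal K$ receives $y$. It draws each pair $(\mathbf 1_{i\in W},x_i)$ from $\Gamma_{\hat h_i}$ conditioned on $y_i$. It outputs $y'$ if $M\le r$. If $M>r$, or if $y$ has probability zero under $\hat\pi$, it outputs $y$.

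Each attack makes at most $nmN$ queries. Each respects its constraint, since $\mathrm{diff}(x,y')\subseteq W$ and $|\mathrm{diff}(y,y')|=M$.

Fix the seed. The output of $\mathcal O$ is distributed as $y'$ under $\hat\pi$. If $\mathcal K$ receives $y$ from the marginal of $\hat\pi$, it reproduces $\hat\pi$, and it outputs $y'$ unless $M>r$. Drawing its input from $\nu$ instead changes its output distribution by at most $\mathrm{TV}(\pi,\hat\pi)$.

So the two output distributions are within total variation distance $\pi(M>r)+2\,\mathrm{TV}(\pi,\hat\pi)$. Average over the seed, apply Eqs. 14 and 16, and compare the probabilities that the two outputs lie in $A$. This gives Eq. 5. ∎

## D PROOF FOR THEOREM 4

We have $p\le\varepsilon_*^2/(4r)$. If $p>\frac12$, then $\zeta>1$ and there is nothing to prove. Assume $p\le\frac12$.

We use the Berry–Esseen theorem in the following form: the distribution function of a binomial variable with standard deviation $\sigma$ is uniformly within $1/\sigma$ of its normal approximation.

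Let $\sigma^2=nq(1-q)$. Direct substitution gives
$$\sigma=\frac{n\varepsilon_*}{2(2r+s)}\ge\frac r{\varepsilon_*},\qquad r+sq=\sigma\varepsilon_*.$$
The first relation yields $|\mu(A)-\Phi(z)|\le\varepsilon_*/r\le\zeta$.

Let $S$ be the number of ones of $x$ outside $W_s$. It is binomial with mean $nq-sq$. Since $q\le\frac12$, its standard deviation $\sigma'$ satisfies $1-p\le(\sigma'/\sigma)^2\le1$. Hence $1\le\sigma/\sigma'\le1+p$.

For $\lambda\ge1$ and all real $w$, we have $|\Phi(\lambda w)-\Phi(w)|\le\lambda-1$. Therefore
$$\Pr[S\le t+r]\le\Phi\Big((z+\varepsilon_*)\frac\sigma{\sigma'}\Big)+\frac1{\sigma'}\le\Phi(z+\varepsilon_*)+p+\frac{\sqrt2\,\varepsilon_*}r\le\Phi(z+\varepsilon_*)+\zeta.$$
The event $d_{W_s}(x,A)\le r$ implies $S\le t+r$, which proves the second claim.

Finally, every $x\in A$ has $f(x)=0$ and $\mathrm{pess}(x)>r$. Whenever $S>t+r$, we have $f(x)=1$ and $\mathrm{opt}(x)>s$. The bounds on $\alpha$ and $\beta$ follow. ∎
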